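\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\pmm}{\mathrm{PMM}}
\newcommand{\reg}{\mathrm{REG}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\sR}{\sum_{j\in A_R}}
\newcommand{\sM}{\sum_{i\in A_M}}

\begin{document}

\title{\textbf{Predictive mean matching imputation with many predictors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive mean matching is often run with a large imputation model, and is valued for not relying on normal errors. We determine how many predictors it can bear when estimating a population mean. The setting is a correct linear model fitted by least squares, with one smoothly distributed relevant predictor, $d$ further predictors of any type, and sub-Gaussian errors that are conditionally independent of the smooth predictor. If the leverages are polynomially small, which allows $d=n^{1-\eta}$, and the variance stabilizes, the estimator is asymptotically normal around an explicit bias and its variance can be estimated consistently. No rounding of coefficients or sample splitting is used. With leverages of order $d/n$, the bias is negligible for $d=o(n^{1/2})$, for $d=o(n^{3/4})$ if the fit uses inverse variance weights, and for $d=o(n^{5/6})$ if the errors also have no skewness. None of these rates can be improved. When $d$ is proportional to $n$, in a model with normal further predictors and an exponentially tailed predictive mean, the estimator is consistent for every response mechanism in a smooth class if and only if the errors are normal. It can be inconsistent when data are missing completely at random.
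\end{abstract}

\section*{1. Introduction}

Predictive mean matching (Rubin, 1986; Little, 1988) fills in a missing item with the value reported by the respondent whose fitted mean is closest. It has two attractions. Because matching is on a scalar, the number of predictors seems not to matter, and imputers are advised to use many (Collins et al., 2001). Because the imputed values are real observations, the shape of the error distribution seems not to matter either (Morris et al., 2014). We show that the method does not have both properties at once, and we locate the boundary.

Chen and Shao (2000) and Abadie and Imbens (2006) developed the theory of matching on given covariates. Yang and Kim (2017, 2020) took up predictive mean matching, arguing that it escapes the curse of dimensionality and that estimating the predictive mean changes only the variance. Their dimension is fixed. Like Abadie and Imbens (2016) and He and Han (2024), they rely on a device of Andreou and Werker (2012), which applies to coefficients rounded to a grid. Czerniawska et al.\ (2024) proved consistency for data integration. For matching on scores with a growing number of predictors, Antonelli et al.\ (2018) and Hansen (2023) obtained consistency results. Cattaneo et al.\ (2019) found a bias of order $d/n$ in two-step estimators with a smooth second step, which excludes matching. The bias reported by von Hippel (2025) occurs with one predictor and comes from a shortage of donors. We know of no published limit distribution for predictive mean matching with a growing number of predictors.

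We study the estimator as it is computed, with one donor and unrounded coefficients. We assume a correct linear model, one smoothly distributed relevant predictor, overlap, and sub-Gaussian errors that are conditionally independent of that predictor. The bias that we find is not a matching discrepancy. It arises because a donor's residual is dependent on its own fitted value. The covariance of the two contributes a term of order $d/n$, which an efficient fit removes. Skewness contributes a term of order $(d/n)^2$, kurtosis one of order $(d/n)^3$, and so on. With leverages of order $d/n$, this gives the sharp thresholds $n^{1/2},n^{3/4},n^{5/6},\ldots$ for $d$. Fitting with unequal survey weights, or keeping some donors out of the fit, can bring the threshold down from $n^{3/4}$ to $n^{1/2}$. When $d$ is proportional to $n$, only normal errors guarantee consistency in the model of Section 5. Regression imputation is root-$n$ consistent throughout.

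The difficulty is that the estimation error in the fitted values is much larger than the gaps between them, so the matches cannot be linearized in the coefficients. Our approach is to compute the joint density of all $n$ fitted values. Given the errors, their law is contiguous to a product law, even when $d$ is proportional to $n$. The matching can then be analyzed as if the fitted values were independent.

Section 2 describes the model and the estimator. Section 3 gives the main theorems, and Section 4 treats variance estimation. Section 5 evaluates the limits in a model with normal predictors, and Section 6 discusses a correction and the limitations. The proofs are in the Appendix.

\section*{2. Basic Set-up}

Let $A=\{1,\ldots,n\}$ be a sample from a finite population of size $N$ generated by a superpopulation model. The target is the population mean $\mu$ of $y$. Write $\pi_i$ for the inclusion probability and $w_i=n/(N\pi_i)$. The response indicators $\delta_i$ divide $A$ into respondents $A_R$ and nonrespondents $A_M$. The predictors $x_i=(u_i,v_i^\T)^\T$ are always observed, with $u_i$ a scalar and $v_i$ of dimension $d\ge1$, including any intercept. The model is
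\begin{equation}
y_i=m_i+e_i,\qquad m_i=\beta_1u_i+\beta_2^\T v_i,\qquad \beta_1\ne0,
\end{equation}
where $d$ and the coefficients may change with $n$. The method has two steps.

\begin{description}
\item[Step 1.] Regress $y$ on $x$ by least squares with weights $\omega_i\ge0$ that vanish on $A_M$. Compute the fitted values $\hat m_i$, $i\in A$, and the residuals $\hat e_j=y_j-\hat m_j$, $j\in A_R$.
\item[Step 2.] For $i\in A_M$, let $i(1)$ be the respondent $j$ minimizing $|\hat m_j-\hat m_i|$. With $k_j=\sM w_i1\{i(1)=j\}$, compute
\[
\hat\mu_\pmm=\frac1n\sR w_jy_j+\frac1n\sM w_iy_{i(1)}=\frac1n\sR(w_j+k_j)y_j .
\]
\end{description}
Ordinary least squares has $\omega_i=\delta_i$, and Yang and Kim (2017) take $\omega_i=\delta_iw_i$. A respondent with $\omega_j=0$ is a donor kept out of the fit. The regression imputation estimator $\hat\mu_\reg$ uses $\hat m_i$ in place of $y_{i(1)}$.

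Let $\D$ consist of the sample and $(v_i,\delta_i,w_i,\omega_i)$, $i\in A$. Until Section 5, expectations are conditional on $\D$. Conditions on $\D$ need only hold with probability tending to one, with nonrandom constants.

\begin{assumption}[Model]\label{a:model}
Given $\D$, the variables $m_1,\ldots,m_n,e_1,\ldots,e_n$ are independent, and
(i) $E(e_i)=0$ and $E\{\exp(e_i^2/C)\}\le2$;
(ii) $m_i$ has a density $f_i=\exp(\ell_i)$ with $|\ell_i'(0)|\le C$ and $\sup_t|\ell_i^{(q)}(t)|\le C_q$ for each $q\ge2$;
(iii) $f/C\le f_i\le Cf$ for a density $f$ with $f(t)\le C\exp(-|t|/C)$.
\end{assumption}

The errors may be discrete, and their laws may depend on $v_i$. We write $\sigma_i^2=\var(e_i)$. Part (iii) is an overlap condition. Under simple random sampling, with a response probability that is bounded away from $0$ and $1$ and has bounded derivatives in $m_i$, parts (ii) and (iii) hold if $m_i$ is a bounded function of $v_i$ plus an independent logistic variable. They also hold for jointly normal predictors when the law of $m_i$ is fixed. Indeed, the estimator is invariant under invertible linear maps of $x$, so $v_i$ can then be chosen independent of $m_i$.

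Define the $n\times n$ matrix $H$ by
\[
H_{ij}=v_i^\T\Big(\sum_{l\in A}\omega_lv_lv_l^\T\Big)^{-1}v_j\omega_j,
\]
and put $Q=I-H$. Define $\hat H$ in the same way with $x$ in place of $v$, so that $\hat m=m+\hat He$. We write $\|\cdot\|$ for the Euclidean and operator norms.

\begin{assumption}[Fit]\label{a:fit}
All $\omega_i\le C$, at least $d+n/C$ of them exceed $1/C$, the matrix $H$ is well defined, and $\|H\|\le C$.
\end{assumption}

Let $\kappa_n$ be the largest squared norm of a row or a column of $H$. This measure of leverage satisfies $d/n\le\kappa_n\le C^2$, and it is of order $d/n$ when leverage is evenly spread. Apart from Assumption~\ref{a:model}, the predictors $v_i$ enter our conditions only through $\|H\|$ and $\kappa_n$.

\begin{assumption}[Design]\label{a:design}
All $w_i\le C$. For some constants $\mu_0$, which may depend on $n$, and $V^m>0$, we have $\mu-\mu_0=o_p(n^{-1/2})$ and, unconditionally, $n^{1/2}(n^{-1}w^\T m-\mu_0)\to\N(0,V^m)$ in distribution.
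\end{assumption}

This is the usual central limit theorem for the Horvitz--Thompson estimator with a negligible sampling fraction, $\mu_0$ being the superpopulation mean.

\section*{3. Main Result}

\subsection*{3.1 The distribution of the fitted values}

Put $a=He$ and $r=e-a$. For $\xi,\xi'\in\mathbb R^n$, define
\[
\langle\xi,\xi'\rangle=\sum_{i\in A}\omega_i\xi_i\xi_i',\qquad
\theta(\xi)=\frac{\langle Q\xi,e\rangle}{\langle Q\xi,Q\xi\rangle}.
\]
Regressing on $(u,v)$ is the same as regressing on $(m,v)$. Partitioned regression therefore gives
\begin{equation}\label{eq:z}
\hat m=z+a,\qquad z=m+\theta(m)Qm .
\end{equation}
Let $P$ be the law of $(z,e)$ given $\D$. Let $P_0$ be the auxiliary law under which $e$ is distributed as before, while the $z_i$ have densities $f_i$ and are independent of each other and of $e$.

\begin{theorem}\label{t:density}
Under Assumptions \ref{a:model} and \ref{a:fit}, the density of $z$ given $\D$ and $e$ is
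\[
|1-\theta(z)|^{n-d-1}\prod_{i\in A}f_i\{z_i-\theta(z)(Qz)_i\}.
\]
The likelihood ratios $dP/dP_0$ are uniformly integrable under $P_0$. In particular, events whose probability tends to zero under $P_0$ also have probability tending to zero under $P$.
\end{theorem}

No condition on $\kappa_n$ is needed. The high-dimensional part $a$ of the estimation error is fixed once we condition on $e$, and the remaining part has Euclidean norm $O_p(1)$.

\subsection*{3.2 Bias and asymptotic normality}

Let $D_n=\sM w_i(\hat m_{i(1)}-\hat m_i)$ be the total matching discrepancy. Then
\begin{equation}\label{eq:dec}
n\hat\mu_\pmm=w^\T\hat m+\sR(w_j+k_j)\hat e_j+D_n=w^\T m+\Omega(k)^\T e+D_n,
\end{equation}
where $\Omega(k)=\hat H^\T w+(I-\hat H)^\T\{\delta_j(w_j+k_j)\}_{j\in A}$. The term $D_n$ is negligible in all our results. However, $k$ depends on $e$, so $\Omega(k)^\T e$ is not centered. To describe its center, define
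\[
g_R(t)=\sR E f_j(t-a_j),\quad g_M(t)=\sM w_iE f_i(t-a_i),\quad h(t)=\sR E\{r_jf_j(t-a_j)\}.
\]
Under $P_0$, the ratio $h(t)/g_R(t)$ is the mean of $r_j$ among donors with fitted value $t$. Averaging it over the nonrespondents gives
\begin{equation}\label{eq:bias}
b_n=\frac1n\int_{|t|\le\log^2n}g_M(t)\frac{h(t)}{g_R(t)}\,dt .
\end{equation}
For the variance, define
\[
\phi=\frac{\sM w_if_i}{\sR f_j},\qquad \nu=\frac{\sM w_i^2f_i}{\sR f_j}+\frac{\phi^2}{2},\qquad
V_n^e=\frac1n\sR\sigma_j^2\big\{(\Omega_j^0)^2+E\nu(m_j)\big\},
\]
where $\Omega^0$ is $\Omega(k)$ with $k_j$ replaced by $\phi(m_j)$. The functions $\phi$ and $\nu$ are the local mean and variance of $k_j$.

\begin{theorem}\label{t:main}
Suppose that Assumptions \ref{a:model}--\ref{a:design} hold. Then $\hat\mu_\reg-\mu=O_p(n^{-1/2})$, and the following statements hold.

(i) If $\sup_{i,t}|\ell_i'(t)|\le C$, then, with no condition on $\kappa_n$,
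\[
\hat\mu_\pmm-\mu=b_n+O_p(n^{-1/2+\gamma})\quad\text{for every }\gamma>0 .
\]

(ii) If instead $\kappa_n\le n^{-\eta}$ for some $\eta>0$, then $\hat\mu_\pmm-\mu=b_n+O_p(n^{-1/2})$. If also $V_n^e$ converges in probability to a constant $V^e$, then, in distribution,
\[
n^{1/2}(\hat\mu_\pmm-\mu-b_n)\to\N(0,V^m+V^e).
\]
\end{theorem}

The condition in (i) allows logistic tails for the predictive mean but not normal tails. Part (ii) allows both. The usual bias correction imputes $\hat m_i+\hat e_{i(1)}$. It removes only $D_n$, so the corrected estimator has the same bias $b_n$.

\subsection*{3.3 The number of predictors that matching can bear}

Let $\chi_{q,l}$ be the $q$th cumulant of $e_l$. The joint cumulant of $r_j$ and $q$ copies of $a_j$ is
\[
c_{qj}=H_{jj}^q\chi_{q+1,j}-\sum_{l\in A_R}H_{jl}^{q+1}\chi_{q+1,l}.
\]
We call the fit efficient if $\omega_j\sigma_j^2$ is the same positive number for all respondents.

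\begin{theorem}\label{t:ladder}
Suppose that Assumptions \ref{a:model}--\ref{a:design} hold and $\kappa_n\le n^{-\eta}$. Fix $q\ge1$, and suppose that $c_{pj}=0$ for all $1\le p<q$ and $j\in A_R$. Then
\begin{equation}\label{eq:ladder}
b_n=\frac1{n\,q!}\sR c_{qj}\,E\phi^{(q)}(m_j)+o(\kappa_n^q)=O(\kappa_n^q).
\end{equation}
Consequently, if $\kappa_n=O(d/n)$, then $n^{1/2}b_n\to0$ in each of the following cases:

(i) $d=o(n^{1/2})$;

(ii) $d=o(n^{3/4})$ and the fit is efficient;

(iii) $d=o(n^{1-1/(2q)})$, the fit is efficient, and the error cumulants of orders $3,\ldots,q$ vanish.

\noindent For an efficient fit and normal errors, $b_n=0$ whatever the value of $\kappa_n$.
\end{theorem}

The rate in (i) is sharp. Let $v$ indicate $d$ cells, with comparable sizes and comparable totals of $\omega$. Let the errors have a common variance $\sigma^2$ and the respondents a common density $f_R$. Within a cell, $H_{jl}$ is $\omega_l$ divided by the cell total of $\omega$. Hence \eqref{eq:ladder} with $q=1$ gives
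\[
b_n=-\frac{\sigma^2}{n}\Big(\int\phi'f_R\Big)\sum_{\text{cells}}\mathrm{cv}^2+o(d/n),
\]
where cv is the coefficient of variation of $\omega$ among the respondents of a cell. Unequal survey weights can thus produce a bias of exact order $d/n$. So can keeping half of the donors out of the fit, for which $\mathrm{cv}=1$.

Section 5 shows that (ii) and (iii) are also sharp. For ordinary least squares with identically distributed errors, whose third cumulant is $\chi_3$, the coefficients in the skewness term satisfy
\[
\sR c_{2j}=\frac{\chi_3}{2}\sum_{j,l\in A_R}H_{jl}^2\,\|H_{j\cdot}-H_{l\cdot}\|^2 .
\]
For $\chi_3\neq0$, this vanishes only if any two of these rows are equal or orthogonal, as happens when $v$ indicates imputation cells.

\section*{4. Replication Variance Estimation}

For $\xi\in\mathbb R^n$, let $\hat V_\rep(\xi)$ be a replication variance estimator for $n^{-1}w^\T\xi$. It is a nonnegative quadratic form in $\xi$. We apply it to the fitted values and add a term for the errors:
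\[
\hat V=\hat V_\rep(\hat m)+\frac1{n^2}\sR\Omega_j(k)^2\hat e_j^2 .
\]
Neither the fit nor the matching is repeated in the replicates.

\begin{theorem}\label{t:var}
Suppose that Assumptions \ref{a:model}--\ref{a:design} hold and $\kappa_n\le n^{-\eta}$. Suppose also that $n\hat V_\rep(m)\to V^m$ in probability and $n^2\hat V_\rep(\xi)\le C\|\xi\|^2$ for all $\xi$. Then $n\hat V=V^m+V_n^e+o_p(1)$.
\end{theorem}

The delete-one jackknife satisfies the last condition. If $V_n^e$ converges to a constant, the normal confidence interval based on $\hat\mu_\pmm$ and $\hat V$ therefore has the nominal limiting coverage in cases (i)--(iii) of Theorem~\ref{t:ladder}.

\section*{5. An Analytic Study}

Consider simple random sampling with $n/N\to0$ from independent and identically distributed units, and an ordinary least squares fit. The predictive mean $m$ has a fixed density $f$ satisfying Assumption~\ref{a:model}. The response probability is $p(m)$, where $p$ is \emph{admissible}: it is bounded away from $0$ and $1$ and has bounded derivatives of every order. The vector $v$ consists of an intercept and $d-1$ independent standard normal variables. The error $e$ has a fixed centered sub-Gaussian law with variance $\sigma^2>0$ and cumulants $\chi_q$. The three blocks $(m,\delta)$, $v$ and $e$ are independent. The observed predictors may be any invertible linear transformation of $(m,v)$, so the coefficients need not be sparse.

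Expectations in this section are unconditional, and $\bar p=E\,p(m)$. For $0<\kappa<1$ and an independent standard normal variable $Z$, define
\[
a_R=\kappa e+\sigma\{\kappa(1-\kappa)\}^{1/2}Z,\qquad a_M=\sigma\{\kappa/(1-\kappa)\}^{1/2}Z,
\]
and $\bar r(t)=E(e-a_R\mid m+a_R=t,\ \delta=1)$.

\begin{theorem}\label{t:example}
In this model the following statements hold.

(i) Let $q\ge2$, let the error cumulants of orders $3,\ldots,q$ vanish (no condition if $q=2$), and let $d/n^{1-1/(2q)}\to\lambda\in(0,\infty)$. Then $n^{1/2}(\hat\mu_\pmm-\mu)$ converges in distribution to
\[
\N\left(\frac{\lambda^q\chi_{q+1}}{q!\,\bar p^{\,q}}E\big\{p(m)(1/p)^{(q)}(m)\big\},\ \ \var(m)+\frac{\sigma^2}{2}E\Big\{\frac3{p(m)}-p(m)\Big\}\right).
\]
If $\chi_{q+1}\ne0$, the mean is nonzero for some admissible $p$.

(ii) Let $f'/f$ be bounded and $d/(n\bar p)\to\kappa\in(0,1)$. Then, in probability,
\[
\hat\mu_\pmm-\mu\to b=E\big[\{1-p(m)\}\,\bar r(m+a_M)\big].
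\]
For any such $f$ and $\kappa$, we have $b=0$ for every admissible $p$ if and only if $e$ is normal.

(iii) In the setting of (ii), if $p$ is constant, then as $\kappa\to0$,
\[
b=\tfrac14(1-p)\,\sigma^2\chi_3\,\kappa^4\int\frac{(f'')^2}{f}+O(\kappa^5).
\]
\end{theorem}

By (iii), skewed errors make the estimator inconsistent for all small $\kappa>0$. This happens although the model is correct, the data are missing completely at random, and the mean of the respondents is itself consistent.

The representation of a fitted value by its own error plus normal noise is familiar in high-dimensional regression (El Karoui et al., 2013); see also Mammen (1996) on the distortion of residuals. The last step of the proof of (ii) is a characterization of normality by zero regression, of the kind studied by Kagan et al.\ (1973).

\section*{6. Discussion}

The bias of the mean can be removed while keeping real donors, in the spirit of balanced imputation (Chauvet et al., 2011). Add a common constant to the fitted values of the nonrespondents before matching. As the constant runs over the line, the nonrespondents change donors one at a time, because $\hat m$ has a joint density. The largest resulting jump in the estimator is $O_p(n^{-1}\log n)$. At the two ends, all nonrespondents receive the outcome of the lowest or the highest donor. Under the conditions of Theorem~\ref{t:main}(i), these outcomes are of orders $-\log n$ and $\log n$. This is because the extreme $m_j$ have those orders, while $\max_i|e_i|$ and $\max_i|\hat m_i-m_i|$ are $O_p(\log^{1/2}n)$. Some constant therefore reproduces $\hat\mu_\reg$ within $O_p(n^{-1}\log n)$.

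Our results do not cover misspecified or nonlinear mean models, purely discrete predictors, or errors whose law depends on the smooth predictor. When $d$ is proportional to $n$, we have found the bias but not the limit distribution around it, and we have excluded normal tails for the predictive mean.

\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

Except where Assumption~\ref{a:design} is used for a limit, we argue along an arbitrary sequence of values of $\D$ satisfying the conditions. The constant $C$, and the nonrandom factor $L=n^{o(1)}$, may change at each occurrence. An event is \emph{overwhelming} if its complement has probability $O(n^{-K})$ for every $K$. We write $X\prec Y$ if $|X|\le LY$ on an overwhelming event. The normalized variables to which we apply this notation have moments that grow at most polynomially in $n$, so such bounds may be used inside expectations. By sub-Gaussianity, $\xi^\T e\prec\|\xi\|$ and $\xi^\T r\prec\|\xi\|$ whenever $\xi$ is independent of $e$.

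We use the Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $X$ is a function of independent variables, then $\var(X)\le\sum_lE(X-X_l)^2$. Here $X_l$ is either any function that omits the $l$th variable, or $X$ with that variable redrawn.

\section*{A1 Proof for Theorem 1}

Fix $e$. From \eqref{eq:z}, $Qz=\{1+\theta(m)\}Qm$, so $1-\theta(z)=\{1+\theta(m)\}^{-1}$ and
\begin{equation}\label{eq:inv}
m=z-\theta(z)Qz .
\end{equation}
Thus $m\mapsto z$ is a diffeomorphism from $\{\langle Qm,Qm\rangle>0,\ \theta(m)\ne-1\}$ onto $\{\langle Qz,Qz\rangle>0,\ \theta(z)\ne1\}$. Both sets have null complements, because more than $d$ weights are positive.

Write $\mathbb R^n$ as the direct sum of the ranges of $H$ and $Q$. The map \eqref{eq:inv} is the identity on the first component. On the second, of dimension $n-d$, it is $\xi\mapsto\{1-\theta(\xi)\}\xi$, with derivative $(1-\theta)I-\xi\nabla\theta^\T$. Since $\theta$ is homogeneous of degree $-1$, we have $\xi^\T\nabla\theta=-\theta$. The determinant is therefore
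\[
(1-\theta)^{n-d-1}(1-\theta-\xi^\T\nabla\theta)=(1-\theta)^{n-d-1},
\]
which gives the density.

Next, $\langle Qm,Qm\rangle$ is at least $C^{-1}$ times the residual sum of squares of the unweighted regression of $m$ on $v$ over $\{i:\omega_i>1/C\}$. This sum is a quadratic form in an orthogonal projection of rank at least $n/C$. The $m_i$ have bounded fourth moments, and their variances are bounded below because their densities are bounded. The sum thus has mean at least $n/C$ and variance $O(n)$. Also $\|Qm\|^2=O_p(n)$, and $e$ is independent of $m$. Since $\hat H=H+Qm\langle Qm,\cdot\rangle/\langle Qm,Qm\rangle$, we obtain
\begin{equation}\label{eq:basic}
\theta(m)=O_p(n^{-1/2}),\qquad\|z-m\|=O_p(1),\qquad\|\hat H\|=O_p(1).
\end{equation}

Let $\Lambda=\log(dP/dP_0)$ and $U(\xi)=n-d+\sum_i\ell_i'(\xi_i)(Q\xi)_i$. The $\ell_i''$ are bounded, so under $P$,
\[
\Lambda=-(n-d-1)\log|1+\theta(m)|-\sum_i\{\ell_i(z_i)-\ell_i(m_i)\}=-\theta(m)U(m)+O_p(1).
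\]
Integration by parts gives $E\ell_i'(m_i)=0$ and $E\{m_i\ell_i'(m_i)\}=-1$. Hence $EU(m)=n-d-\mathrm{tr}\,Q=0$. Expanding the bilinear form gives $\var\,U(m)\le C(\sum_{i,j}Q_{ij}^2+\|QEm\|^2)=O(n)$. Therefore $\Lambda=O_p(1)$ under $P$. The identity $E_0(e^\Lambda1\{\Lambda>K\})=P(\Lambda>K)$ now gives uniform integrability.

\section*{A2 Proof for Theorem 2(i)}

The statement on $\hat\mu_\reg=n^{-1}\{w^\T m+\Omega(0)^\T e\}$ follows from \eqref{eq:basic} and Assumption~\ref{a:design}. Steps 1--4 hold under the condition of either part of the theorem, and are carried out under $P_0$. Write $s=z+a$ for the fitted values, $\tau=\log^2n$ and $S=\sR k_jr_j$. Let $\Ev$ be the overwhelming event that $|e_i|\le\log^{2/3}n$ and $|a_i|\le\kappa_n^{1/2}\log^{2/3}n$ for all $i$.

\medskip\noindent\emph{Step 1: densities.}
For $|t|\le2\tau$, the difference $|\ell_i(t-a_i)-\ell_i(t)|$ is at most $C|a_i|$ in part (i), and at most $C|a_i|(\tau+|a_i|)$ in part (ii). The variable $a_i$ is sub-Gaussian with scale $C\kappa_n^{1/2}$. In both cases, the exponential of the bound is therefore at most $L$ on $\Ev$, and each of its moments is bounded for large $n$. Also $|f_i^{(q)}(t)|\le C_q(1+|t|)^qf_i(t)$. It follows that $\phi$ and $\nu$ are bounded, with derivatives of polynomial growth, and that on $[-2\tau,2\tau]$,
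\begin{equation}\label{eq:phi}
nf/C\le g_R\le Cnf,\qquad\bar\phi:=g_M/g_R\le C,\qquad|\bar\phi-\phi|\le L\kappa_n^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: locality.}
Fix $e\in\Ev$. The $s_i$ are independent, with densities between $f/L$ and $Lf$ on $[-2\tau,2\tau]$. All $s_i$ and $z_i$ lie in $[-\tau,\tau]$ on an overwhelming event. Call $\int_If$ the mass of an interval $I$. Apply Chernoff's bound to a partition of the line into intervals of equal mass. This gives $\rho=L/n$ such that, on an overwhelming event, every open interval of mass $\rho$ contains at least one respondent and at most $L$ units.

Define the \emph{window} of unit $l$ as the set of points joined to $s_l$ by an interval of mass at most $\rho$. On this event, the window contains the respondents adjacent to $s_l$. The units in the window therefore determine the change in $S$ when unit $l$ is deleted, and they determine $k_l$ if $l\in A_R$. Both quantities are at most $L$ in absolute value. Each point of the line lies between $s_i$ and $s_{i(1)}$ for at most $L$ nonrespondents. Hence, using Efron--Stein for the last bound,
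\begin{equation}\label{eq:local}
\max_jk_j\prec1,\qquad\sM|s_i-s_{i(1)}|\prec1,\qquad\var_0(S\mid e)\le Ln .
\end{equation}

\medskip\noindent\emph{Step 3: the mean given the errors.}
Let $\hat g_R,\hat g_M,\hat h$ be $g_R,g_M,h$ without the expectations. Put $\hat r=\hat h/\hat g_R$. For $e\in\Ev$, both $\hat r$ and its derivative are bounded by $L$ on $[-\tau,\tau]$.

Condition on $s_i=t$ and $s_{i(1)}=t'$, and let $I$ be the open interval with center $t$ and radius $|t-t'|$. The donor is $j$ with probability proportional to
\[
f_j(t'-a_j)\big/\{1-P_0(s_j\in I\mid e)\}.
\]
The interval $I$ contains no respondent, so by Step 2 the denominators are $1+O(L/n)$ on an overwhelming event. There the conditional mean of $r_{i(1)}$ is $\hat r(t')+O(L/n)$. By \eqref{eq:local}, replacing $t'$ by $t$ costs $O(L)$ in total. Thus
\begin{equation}\label{eq:cmean}
E_0(S\mid e)=\int_{-\tau}^\tau\frac{\hat g_M}{\hat g_R}\hat h+O(L).
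\end{equation}

\medskip\noindent\emph{Step 4: averaging over the errors.}
Fix $|t|\le\tau$ and put $\Phi=\hat h(t)-\sR r_jf_j(t)$, so that $E\Phi=h(t)$. We claim that
\begin{equation}\label{eq:vars}
\var\,\hat g_R(t)+\var\,\hat g_M(t)\le Lnf(t)^2,\qquad\var\,\Phi\le Ln\kappa_nf(t)^2 .
\end{equation}
Use Efron--Stein with a second-order Taylor expansion in the redrawn error $e_l$. It suffices to bound the gradient in $e$ and the second derivatives $\partial_l^2$; Step 1 also applies at the intermediate points.

The gradient of $\hat g_R(t)$ is $-H^\T\{\delta_jf_j'(t-a_j)\}_j$, whose norm is $\prec n^{1/2}f(t)$. Its second derivatives are $\sR H_{jl}^2f_j''(t-a_j)\prec f(t)$. The same bounds hold for $\hat g_M$. For $\Phi$,
\[
\nabla\Phi=Q^\T\big[\delta_j\{f_j(t-a_j)-f_j(t)\}\big]_j-H^\T\big\{\delta_jr_jf_j'(t-a_j)\big\}_j .
\]
The first vector has norm $\prec(n\kappa_n)^{1/2}f(t)$. So has the change in the second vector when $f_j'(t-a_j)$ is replaced by $f_j'(t)$. After this replacement, each coordinate is a linear form in $r$ with nonrandom coefficients of norm at most $L\kappa_n^{1/2}f(t)$. Finally,
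\[
\partial_l^2\Phi=\sR\{r_jH_{jl}^2f_j''(t-a_j)-2Q_{jl}H_{jl}f_j'(t-a_j)\}\prec\kappa_n^{1/2}f(t).
\]
This proves \eqref{eq:vars}.

On $\Ev$ we have $\hat g_R\ge nf/L$, so $(\hat g_M/\hat g_R-\bar\phi)1_\Ev$ has root mean square at most $Ln^{-1/2}$. Since $\kappa_n\ge1/n$, the variable $\hat h(t)$ has root mean square at most $Ln\kappa_n^{1/2}f(t)$. In \eqref{eq:cmean} we may thus replace $\hat g_M/\hat g_R$ by $\bar\phi$, and then $\Phi$ by $h$, with an error $O_p\{L(n\kappa_n)^{1/2}\}$. Using \eqref{eq:phi} in the remaining linear term gives
\begin{equation}\label{eq:mean}
E_0(S\mid e)=nb_n+\sR r_jE\phi(m_j)+O_p\{L(n\kappa_n)^{1/2}\}.
\end{equation}

By \eqref{eq:local} and \eqref{eq:mean}, $S=nb_n+O_p(Ln^{1/2})$, $D_n=O_p(L)$ and $\|k\|=O_p(Ln^{1/2})$. By Theorem~\ref{t:density} these bounds also hold under $P$. Since $\hat e=r-(z-m)$ on $A_R$,
\[
n(\hat\mu_\pmm-\hat\mu_\reg)=S-\sR k_j(z_j-m_j)+D_n .
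\]
Part (i) now follows from \eqref{eq:basic}.

\section*{A3 Proof for Theorem 2(ii)}

We may take $\eta\le1$. Partition the line into bins of length $\epsilon=n^{-\eta/4}$, so that $\kappa_n^{1/2}\le\epsilon^2$ and $\epsilon\ge n^{-1/4}$. At most $L/\epsilon$ bins meet $[-\tau,\tau]$. Let $\B$ be generated by $e$ and the bins containing the $z_i$, and put $\bar z=E_0(z\mid\B)$. Steps 1 and 2 are carried out under $P_0$.

\medskip\noindent\emph{Step 1: coupling with uniform scores.}
Given $\B$, on an overwhelming event, the law of $s_i$ is within $L(\epsilon+|a_i|/\epsilon)\le L\epsilon$ in total variation of the uniform law on the bin of $z_i$. Using independent auxiliary randomness for each unit, couple $s_i$ maximally with such a uniform variable $s_i'$. We use the same auxiliary randomness under $P$, so $\Lambda$ is unchanged. Given $e$, the pairs $(s_i,s_i')$ are independent, and Step 2 of Section A2 applies also to $s'$.

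Let $k'$ and $S'$ result from matching on $s'$. On the locality events, deleting unit $l$ has the same effect on $S$ and $S'$, with two exceptions. Either $s_l\ne s_l'$, or another unit $j$ with $s_j\ne s_j'$ has one of these scores in the window of $l$. By independence, the exceptions have probability at most $L\epsilon+nL\epsilon\rho\le L\epsilon$. The same exceptions govern $k_l\ne k_l'$. Hence, for $e\in\Ev$,
\begin{equation}\label{eq:couple}
\var_0(S-S'\mid e)\le Ln\epsilon,\qquad E_0(\|k-k'\|^2\mid e)\le Ln\epsilon .
\end{equation}

Let $k''$ result from matching on $s'$ within each bin, dropping nonrespondents whose bin has no respondent. Only units whose window contains a bin boundary are affected. Thus $\sum_j|k_j'-k_j''|\prec1/\epsilon$, and $k_j''\prec1$.

For a bin $J$, let $N_J$ be its number of respondents. Let $W_J$ and $W_{2J}$ be the sums of $w_i$ and $w_i^2$ over its nonrespondents. By exchangeability, $\bar k_j:=E_0(k_j''\mid\B)=W_J/N_J$ for a respondent $j$ in $J$. We have $E_0W_J=\int_J\phi\sR f_j$ and $E_0N_J=\int_J\sR f_j$. Bernstein's inequality therefore gives
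\begin{equation}\label{eq:kbar}
\bar k_j-\phi(z_j)\prec N_J^{-1/2}+\epsilon,\qquad\sR\{\bar k_j-\phi(z_j)\}^2\prec\epsilon^{-1}+n\epsilon^2\le2n\epsilon^2 .
\end{equation}

Put $\zeta=k''-\bar k$, extended by zero to $A_M$, and $G=\zeta^\T r$. The differences in \eqref{eq:kbar} are independent of $e$, so
\[
S'=G+\sR\phi(z_j)r_j+R,\qquad E_0|R|\le Ln^{1/2}\epsilon .
\]
Subtract conditional means given $e$, and combine the result with \eqref{eq:couple} and \eqref{eq:mean}. We obtain
\begin{equation}\label{eq:S}
S=nb_n+\sR\phi(z_j)r_j+G+o_p(n^{1/2}),\qquad\sR\{k_j-\phi(z_j)-\zeta_j\}^2=O_p(Ln\epsilon).
\end{equation}

\medskip\noindent\emph{Step 2: the matching noise.}
Given $\B$, the blocks of $\zeta$ belonging to different bins are independent. Each block is exchangeable and sums to zero. If $N_J\ge2$, its covariance matrix is therefore
\[
\nu_J\frac{N_J}{N_J-1}\Big(I-\frac{11^\T}{N_J}\Big),\qquad\nu_J=\var_0(k_j''\mid\B)\prec1 .
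\]
In particular,
\begin{equation}\label{eq:cov}
\|\var_0(\zeta\mid\B)\|\prec1 .
\end{equation}

Let $\lambda_j$ be the fraction of bin $J$ that is closest to respondent $j$. Except for the two extreme respondents, it is half the sum of two uniform spacings. Given $\B$, its mean is $1/N_J$ and its second moment is $3N_J^{-2}/2+O(N_J^{-3})$. Conditioning on the positions of the respondents gives
\[
\nu_J=W_{2J}E_0\{\lambda_j(1-\lambda_j)\mid\B\}+W_J^2\var_0(\lambda_j\mid\B)
=\Big(\frac{W_{2J}}{N_J}+\frac{W_J^2}{2N_J^2}\Big)\{1+O(N_J^{-1})\}.
\]
As in \eqref{eq:kbar}, $\nu_J-\nu(z_j)\prec N_J^{-1/2}+\epsilon$. Also, the sum of $r_j$ over the respondents in $J$ is $\prec N_J^{1/2}$, and $r_j-e_j\prec\epsilon^2$. By Chebyshev's inequality,
\begin{equation}\label{eq:Sigma}
\frac1n\var_0(G\mid\B)=\frac1n\sR\nu(z_j)e_j^2+o_p(1)=\Sigma_n+o_p(1),\qquad\Sigma_n=\frac1n\sR\sigma_j^2E\nu(m_j).
\end{equation}

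Write $G=\sum_JG_J$. A bin holds $\prec n\epsilon$ units, and redrawing one score within the bin changes $G_J$ by $\prec1$. Burkholder's inequality for the Doob martingale gives $E_0(G_J^4\mid\B)\prec(n\epsilon)^2$. The sum over bins is $\prec n^2\epsilon$. By Lyapunov's theorem, for every $t$,
\begin{equation}\label{eq:cf}
E_0\{\exp(\mathrm itn^{-1/2}G)\mid\B\}-\exp(-t^2\Sigma_n/2)=o_p(1).
\end{equation}

Under $P_0$, the pair $(z,e)$ has the law that $(m,e)$ has under $P$. Hence $\theta(z)=O_p(n^{-1/2})$ and $U(z)=O_p(n^{1/2})$. Replacing $Qz$ by $Q\bar z$ and using \eqref{eq:cov} gives
\begin{equation}\label{eq:zetaQ}
\zeta^\T Qz=O_p(Ln\epsilon).
\end{equation}
Now $\hat e=r-\theta(z)Qz$ on $A_R$. Combining \eqref{eq:dec}, \eqref{eq:S} and \eqref{eq:zetaQ}, we obtain
\begin{equation}\label{eq:XG}
n\hat\mu_\pmm=nb_n+X+G+o_p(n^{1/2}),\qquad X=w^\T(z+a)+\sR\{w_j+\phi(z_j)\}\hat e_j .
\end{equation}
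By Theorem~\ref{t:density}, this also holds under $P$.

\medskip\noindent\emph{Step 3: return to the true law.}
We first show that, under $P_0$, both $n^{-1/2}X$ and $\Lambda$ are within $o_p(1)$ of $\B$-measurable variables. The differences $z_i-\bar z_i$ are independent, centered, bounded by $\epsilon$ and independent of $e$. Hence $\theta(z)-\theta(\bar z)=O_p(n^{-1/2}\epsilon)$. For the same reason, replacing $z$ by $\bar z$ throughout $X$, including in $\hat e$, changes $X$ by $O_p(Ln^{1/2}\epsilon)$.

Next, $\max_i|(Qz)_i|\le\max_i|z_i|+\kappa_n^{1/2}\|z\|=o_p(n^{1/2})$, and the $\ell_i'''$ are bounded. The density in Theorem~\ref{t:density} thus gives
\[
\Lambda=-\theta(z)U(z)-\tfrac12\theta(z)^2\Big\{n-d-\sum_i\ell_i''(z_i)(Qz)_i^2\Big\}+o_p(1).
\]
Replacing $z$ by $\bar z$ changes the expression in braces by $o_p(n)$. Redrawing $z_l$ within its bin changes $U(z)$ by at most
\[
C\epsilon\Big\{1+|(Qz)_l|+\Big|\sum_iQ_{il}\ell_i'(z_i)\Big|\Big\}.
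\]
By Efron--Stein, $U(z)-E_0\{U(z)\mid\B\}=O_p(n^{1/2}\epsilon)$. This proves the claim.

By uniform integrability, $e^\Lambda$ can now be approximated in $L^1(P_0)$, with arbitrarily small limiting error, by bounded $\B$-measurable variables. Therefore \eqref{eq:cf} implies that, under $P$,
\begin{equation}\label{eq:indep}
E\big[\exp(\mathrm itn^{-1/2}X)\{\exp(\mathrm itn^{-1/2}G)-\exp(-t^2\Sigma_n/2)\}\big]\to0 .
\end{equation}

\medskip\noindent\emph{Step 4: the linear part.}
Work under $P$. We have
\[
X=w^\T m+(\Omega^0)^\T e+\sR\{\phi(z_j)-\phi(m_j)\}\hat e_j .
\]
By \eqref{eq:basic} and Taylor's theorem, the last sum is $\theta(m)\sR\phi'(m_j)(Qm)_jr_j+O_p(L)$. This is $O_p(L)$, because $e$ is independent of $m$.

Moreover, $\|\Omega^0\|=O_p(n^{1/2})$. The largest column norm of $\hat H$ is $o_p(1)$, since $\kappa_n\to0$ and $\max_i|(Qm)_i|=o_p(n^{1/2})$. Hence $\max_j|\Omega_j^0|=o_p(n^{1/2})$, and Lyapunov's theorem applies to $n^{-1/2}(\Omega^0)^\T e$ given $(\D,m)$. The stated rate follows from \eqref{eq:XG}. By \eqref{eq:indep}, the unconditional characteristic function of $n^{1/2}(\hat\mu_\pmm-\mu-b_n)$ differs by $o(1)$ from the unconditional expectation of
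\[
\exp\{\mathrm itn^{1/2}(n^{-1}w^\T m-\mu_0)-t^2V_n^e/2\}.
\]
Assumption~\ref{a:design} and the convergence of $V_n^e$ complete the proof.

\section*{A4 Proof for Theorem 3}

We use the cumulant expansion (Barbour, 1986; Lytova and Pastur, 2009, Proposition 3.1). If $\xi$ has $q+2$ finite moments and cumulants $\chi_p$, and $F$ has $q+1$ bounded derivatives, then
\[
\Big|E\{\xi F(\xi)\}-\sum_{p=0}^q\frac{\chi_{p+1}}{p!}EF^{(p)}(\xi)\Big|\le C_qE|\xi|^{q+2}\sup|F^{(q+1)}| .
\]

Put $F_j(x)=\int_{-\tau}^\tau\bar\phi(t)f_j(t-x)\,dt$, so that $nb_n=\sR E\{r_jF_j(a_j)\}$. By \eqref{eq:phi}, the derivatives of $F_j$ of each order are uniformly bounded. Since $H=H^2$, we have $|H_{jl}|\le\kappa_n$, and so $\sum_l|Q_{jl}||H_{jl}|^p\le2\kappa_n^p$ for $p\ge1$. In particular, $c_{pj}=O(\kappa_n^p)$. Write $r_j=\sum_lQ_{jl}e_l$ and apply the expansion to each $e_l$, given the other errors:
\[
E\{r_jF_j(a_j)\}=\sum_{p=1}^q\frac{c_{pj}}{p!}EF_j^{(p)}(a_j)+O(\kappa_n^{q+1}).
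\]
Uniformly in $j$, by $E|a_j|=O(\kappa_n^{1/2})$, \eqref{eq:phi} and integration by parts,
\[
EF_j^{(q)}(a_j)=(-1)^q\int\phi f_j^{(q)}+o(1)=E\phi^{(q)}(m_j)+o(1).
\]
This proves \eqref{eq:ladder}.

For an efficient fit, $H_{jl}\sigma_l^2=H_{lj}\sigma_j^2$ on $A_R$. Then $\sum_lH_{jl}^2\sigma_l^2=H_{jj}\sigma_j^2$, that is, $c_{1j}=0$. Cases (i)--(iii) follow. With normal errors, $r_j$ and $a_j$ are then independent, so $h=0$.

\section*{A5 Proof for Theorem 4}

The square root of $\hat V_\rep$ is a seminorm, and $\|\hat m-m\|^2=O_p(n\kappa_n)=o_p(n)$. Hence $n\hat V_\rep(\hat m)\to V^m$ in probability.

For the second term, we transfer bounds from $P_0$ to $P$ by Theorem~\ref{t:density}. By \eqref{eq:cov}, $\|H^\T\zeta\|^2=O_p(Ln\kappa_n)$. The rank-one part of $\hat H$ is controlled by \eqref{eq:zetaQ}, because $Qm$ is proportional to $Qz$. Together with \eqref{eq:basic} and \eqref{eq:S}, this gives
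\[
\|\Omega(k)-\Omega^0-\zeta\|^2=O_p(Ln\epsilon).
\]
Also $\max_j|\hat e_j-e_j|=O_p(L\kappa_n^{1/2})$ and $\max_j|e_j|\prec1$. Therefore
\[
\frac1n\sR\Omega_j(k)^2\hat e_j^2=\frac1n\sR\{(\Omega_j^0)^2+2\Omega_j^0\zeta_j+\zeta_j^2\}e_j^2+o_p(1).
\]

In the first term, $e_j^2$ may be replaced by $\sigma_j^2$. This follows from Chebyshev's inequality under $P$ given $m$, since $\max_j|\Omega_j^0|=o_p(n^{1/2})$. In the second, replacing $m$ by $\bar z$ in the definition of $\Omega^0$ changes that vector by $O_p(Ln^{1/2}\epsilon)$ in norm and makes it $\B$-measurable. The term is then $o_p(1)$ by \eqref{eq:cov}. Under $P_0$ given $\B$, the third term is a sum of at most $L/\epsilon$ independent contributions, each $\prec\epsilon$. It is thus within $o_p(1)$ of its conditional mean, which is $\Sigma_n+o_p(1)$ as in \eqref{eq:Sigma}. The total is $V_n^e+o_p(1)$.

\section*{A6 Proof for Theorem 5}

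Assumptions \ref{a:model} and \ref{a:design} hold with $V^m=\var(m)$. The density $f_i$ is proportional to $fp$ for respondents and to $f(1-p)$ for nonrespondents. Let $n_R=|A_R|$ and $\kappa^*=d/n_R$. In all cases $d\ge n^{1/2}$ eventually, and $\kappa^*$ stays away from one. We claim that, with probability tending to one, $\|H\|\le C$ and, uniformly in the indices,
\begin{equation}\label{eq:gauss}
H_{jj}\sim\kappa^*\ \ (j\in A_R),\qquad\|H_{i\cdot}\|^2\sim\frac{\kappa^*}{1-\kappa^*}\ \ (i\in A_M),\qquad H_{il}=o(\kappa^*)\ \ (i\ne l).
\end{equation}

First omit the intercept. Then $H_{jj}$ has the beta law with parameters $(d-1)/2$ and $(n_R-d+1)/2$. For $i\in A_M$, $\|H_{i\cdot}\|^2$ is a ratio of independent chi-squared variables with $d-1$ and $n_R-d+2$ degrees of freedom. Their tail bounds give the first two statements. The vector $(H_{il})_{l\in A_R\setminus\{i\}}$ is spherically symmetric. Its entries are therefore $O\{(\kappa^*\log n/n)^{1/2}\}$, and the row sums of $H$ are $O(\log^{1/2}n)$. The bound on $\|H\|$ follows from the bounds on extreme singular values of normal matrices (Davidson and Szarek, 2001, Theorem II.13).

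Including the intercept adds the matrix $Q1\langle Q1,\cdot\rangle/\langle Q1,Q1\rangle$, where $Q$ is computed without it. The denominator is $n_R$ times a beta variable concentrated at $1-\kappa^*$. The added matrix thus has bounded norm, and its entries and squared row norms are $O(n^{-1}\log n)$. This proves the claim. Since $\|H_{\cdot l}\|^2\le\|H\|^2H_{ll}$, we also have $\kappa_n=O(d/n)$.

\medskip\noindent\emph{Part (i).}
By \eqref{eq:gauss}, $c_{qj}=(\kappa^*)^q\{\chi_{q+1}+o(1)\}$, and the coefficients of lower order vanish. The function $\phi$ equals $1/p-1$ times a factor $1+O_p(n^{-1/2})$. Theorem~\ref{t:ladder} now gives the stated mean.

Put $\xi_i=1-\delta_i/p(m_i)$. Up to an error of norm $O_p(1)$, $\Omega^0=\{\delta_i/p(m_i)\}_i+\hat H^\T\xi$. Let $\Pi$ be the orthogonal projection onto the column space of the full-sample predictor matrix. Then $\hat H^\T\xi=\hat H^\T\Pi\xi$. Given the predictors, the $\xi_i$ are independent, centered and bounded, so $\|\Pi\xi\|^2=O_p(d)$. Hence
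\[
V_n^e\to\sigma^2E\Big\{\frac1p+(1-p)+\frac{(1-p)^2}{2p}\Big\}=\frac{\sigma^2}2E\Big(\frac3p-p\Big)
\]
in probability, and Theorem~\ref{t:main}(ii) applies. For a nonzero mean, take $p=1/(2+c\psi)$, where $\psi$ is smooth with compact support, $\int f\psi^{(q)}\ne0$, and $c>0$ is small.

\medskip\noindent\emph{Part (ii).}
For a respondent, $a_j=H_{jj}e_j+\sum_{l\ne j}H_{jl}e_l$, and $\sum_{l\ne j}H_{jl}^2=H_{jj}-H_{jj}^2$. By \eqref{eq:gauss} and Lindeberg's theorem, $(e_j,a_j)$ converges in law to $(e,a_R)$, uniformly in $j$. Likewise $a_i$ converges to $a_M$ for $i\in A_M$. Thus $g_R/n$, $g_M/n$ and $h/n$ converge pointwise, and
\[
\frac{h(t)}{g_R(t)}\to\frac{E\{(e-a_R)(fp)(t-a_R)\}}{E\{(fp)(t-a_R)\}}=\bar r(t).
\]
Because $\log f$ is Lipschitz, $|h/g_R|\le C$ and $g_M\le Cnf$. Dominated convergence gives $b_n\to b$, and Theorem~\ref{t:main}(i) applies.

If $e$ is normal, then $e-a_R$ and $a_R$ are uncorrelated and hence independent, so $\bar r=0$ and $b=0$. Conversely, suppose that $b=0$ for every admissible $p$. Take $p=1-c(1+\psi)$, with $\psi\ge0$ smooth and compactly supported. Divide $b$ by $c$ and let $c\to0$. With the bounded function $\bar r_0(t)=E(e-a_R\mid m+a_R=t)$, we get
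\[
\int f(t)\{1+\psi(t)\}\,E\bar r_0(t+a_M)\,dt=0
\]
for all such $\psi$. Hence $E\bar r_0(t+a_M)=0$ for every $t$. By completeness of the normal location family, $\bar r_0=0$.

It follows that $E[(e-a_R)\exp\{\mathrm it(m+a_R)\}]=0$ for all $t$. Let $\varphi$ be the characteristic function of $e$. For $t$ near zero we may divide by the characteristic function of $m+a_R$, which gives
\[
(1-\kappa)\frac{\varphi'(\kappa t)}{\mathrm i\,\varphi(\kappa t)}=\mathrm it\sigma^2\kappa(1-\kappa).
\]
So $\varphi'(t)=-\sigma^2t\varphi(t)$ near zero. Thus $e$ has the moments of a normal law, and is normal.

\medskip\noindent\emph{Part (iii).}
Put $q_R(t)=Ef(t-a_R)$, $q_M(t)=Ef(t-a_M)$ and $h_0(t)=E\{(e-a_R)f(t-a_R)\}$. Since $\int h_0=0$,
\[
b=(1-p)\int(q_M-q_R)\,h_0/q_R .
\]
The variances of $a_R$ and $a_M$ are $\sigma^2\kappa$ and $\sigma^2\kappa/(1-\kappa)$. For $l\ge3$, the $l$th cumulant of $a_R$ is $\kappa^l\chi_l$. The joint cumulant of $e-a_R$ and $l$ copies of $a_R$ is zero for $l=1$, and $(1-\kappa)\kappa^l\chi_{l+1}$ for $l\ge2$. Expand $f$ to fifth order, using $|f^{(l)}(t-x)|\le C_le^{C|x|}f(t)$. Uniformly in $t$,
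\[
q_R=\{1+O(\kappa)\}f,\qquad q_M-q_R=\tfrac12\sigma^2\kappa^2f''+O(\kappa^3)f,\qquad h_0=\tfrac12\chi_3\kappa^2f''+O(\kappa^3)f .
\]
Substitution gives the result.

\section*{References}
\begin{list}{}{\leftmargin 0.6cm \itemindent -0.6cm \itemsep 1pt \parsep 0pt}\small
\item Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.
\item Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. \emph{Econometrica} 84, 781--807.
\item Andreou, E. and Werker, B. J. M. (2012). An alternative asymptotic analysis of residual-based statistics. \emph{Review of Economics and Statistics} 94, 88--99.
\item Antonelli, J., Cefalu, M., Palmer, N. and Agniel, D. (2018). Doubly robust matching estimators for high dimensional confounding adjustment. \emph{Biometrics} 74, 1171--1179.
\item Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probability Theory and Related Fields} 72, 289--303.
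\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} 86, 1095--1122.
\item Chauvet, G., Deville, J.-C. and Haziza, D. (2011). On balanced random imputation in surveys. \emph{Biometrika} 98, 459--471.
\item Chen, J. and Shao, J. (2000). Nearest neighbor imputation for survey data. \emph{Journal of Official Statistics} 16, 113--131.
\item Collins, L. M., Schafer, J. L. and Kam, C.-M. (2001). A comparison of inclusive and restrictive strategies in modern missing data procedures. \emph{Psychological Methods} 6, 330--351.
\item Czerniawska, A., Chlebicki, P., Chrostowski, {\L}. and Ber\c{e}sewicz, M. (2024). Data integration of non-probability and probability samples with deterministic predictive mean matching. arXiv:2403.13750.
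\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366. North-Holland.
\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proceedings of the National Academy of Sciences} 110, 14557--14562.
\item Hansen, B. B. (2023). Matching calipers and the precision of index estimation. arXiv:2301.04109.
\item He, Y. and Han, F. (2024). On propensity score matching with a diverging number of matches. \emph{Biometrika} 111. arXiv:2310.14142.
\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\item Little, R. J. A. (1988). Missing-data adjustments in large surveys. \emph{Journal of Business \& Economic Statistics} 6, 287--296.
\item Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. \emph{Annals of Probability} 37, 1778--1840.
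\item Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. \emph{Annals of Statistics} 24, 307--335.
\item Morris, T. P., White, I. R. and Royston, P. (2014). Tuning multiple imputation by predictive mean matching and local residual draws. \emph{BMC Medical Research Methodology} 14, 75.
\item Rubin, D. B. (1986). Statistical matching using file concatenation with adjusted weights and multiple imputations. \emph{Journal of Business \& Economic Statistics} 4, 87--94.
\item von Hippel, P. T. (2025). Imputing with predictive mean matching can be severely biased when values are missing at random. arXiv:2506.22981.
\item Yang, S. and Kim, J. K. (2017). Predictive mean matching imputation in survey sampling. arXiv:1703.10256.
\item Yang, S. and Kim, J. K. (2020). Asymptotic theory and inference of predictive mean matching imputation using a superpopulation model framework. \emph{Scandinavian Journal of Statistics} 47, 839--861.
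\end{list}

\end{document}
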